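# Ranking Bandits with Observable Browsing Depth and an Unlimited Catalogue

Claude

*Autonomous unpublished manuscript*

## Abstract

In ranking bandits with observable browsing depth and a fixed set of items, the leading term of the optimal regret does not depend on how far users browse. We ask what happens when the catalogue is too large to exhaust, so that the learner must also decide how many items to try. For uniformly distributed click rates, we show that the optimal regret is, up to constant factors, the Euclidean norm of the sequence of browsing depths. This holds for every depth sequence, and a greedy algorithm whose item pool tracks the observed norm attains it. For i.i.d. depths with law $(p_v)$ and finite variance, the optimal regret is asymptotic to $\sqrt{2T}\,\mathbb E(\sum_v p_v\xi_v^2)^{1/2}$, where $\xi_1<\xi_2<\cdots$ are the points of a unit Poisson process. With infinite variance the order changes, and we obtain the exact constant at the transition. The results extend to priors with a power-law density near one, including all Beta priors.

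## 1 Introduction

A recommender that fills a scrollable list learns from two signals: which items were clicked, and how far the user scrolled. Yasuda, Nakamura and Nguyen [1] study this feedback for $K$ items with click rates $\theta_1>\dots>\theta_K$ and a list of length $L$. Their upper and lower bounds meet at
$$\sum_{i>L}\frac{\theta_L-\theta_i}{d(\theta_i,\theta_L)}\log T,$$
where $d$ is the Bernoulli divergence. The distribution of the browsing depth does not appear.

This formula pays for testing every item. Many feeds hold more items than can ever be tested, and the learner must choose how many to try. Depth should matter for that choice. One excellent item serves any number of users who stop at the first slot, but a single user who scrolls far needs many distinct good items.

We therefore keep the user model of [1], make the supply of items unlimited, and ask which feature of the depths $V(1),\dots,V(T)$ determines the optimal regret. Click rates are drawn from a prior that puts mass of order $z^\beta$ within distance $z$ of one. The uniform prior, which the Thompson sampling algorithm of [1] uses, has $\beta=1$. Put $q=1+1/\beta$.

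We prove the following.

- For every depth sequence, the optimal regret has order $(\sum_tV(t)^q)^{1/q}$. The lower bound holds even if the sequence is announced in advance. The matching algorithm, OD-Greedy, is given only $q$.
- For i.i.d. depths with $\mathbb EV^q<\infty$, we give the exact leading constant as an explicit functional of the depth law. A second algorithm, OD-Search, attains it as its parameter $\alpha\downarrow0$, and can learn the depth law from the observed depths.
- For $\mathbb P(V\ge j)\sim cj^{-\gamma}$, there is a transition at $\gamma=q$. The optimal regret has order $T^{1/q}$ above it, $(T\log T)^{1/q}$ at it, and $T^{1/\gamma}$ for $1<\gamma<q$. We determine the constant in the first two cases.

### Related Work

Ranking with a random number of examined slots appears in [2]. Lagrée et al. [3] noted that observing examination removes the position weights from the logarithmic lower bound. These papers, like [1], fix a finite set of items.

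Berry et al. [4] studied one slot and infinitely many Bernoulli arms, and proved the lower bound $\sqrt{2T}$ for the uniform prior. Bonald and Proutière [5] matched it and treated power-law priors. Chan and Hu [6] extended the exact constant to other reward distributions. For Bernoulli rewards, their constant is the case $V\equiv1$ of our Theorem 5. We know of no earlier determination of the constant, or of the order as a function of the depths, for a list with varying depth.

Several of our tools are borrowed. Fixed and growing pools of arms were used by Wang et al. [7]. Bayati et al. [8] showed that greedy play on a subsample is optimal up to logarithms for one Bernoulli slot. Our screening test adapts the two-target test of [5]. Our stopping rule is a one-step look-ahead rule for a monotone stopping problem [9], and the final summation in Appendix C follows self-confident tuning [10].

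With one slot, the search can accept the first item that passes a fixed threshold. With varying depth, the value of a new item depends on the whole current list. We compute the value of this list-valued search problem and use it in both the upper and the lower bound. Table 1 compares the settings.

**Table 1.** Optimal regret. The last three rows use the uniform prior.

| Catalogue | Depth | Optimal regret |
|---|---|---|
| Fixed [1] | i.i.d. | Order $\log T$, coefficient free of the depth law |
| Unlimited [4, 5] | $V\equiv1$ | $\sim\sqrt{2T}$ |
| Unlimited (here) | Any sequence | Order $(\sum_tV(t)^2)^{1/2}$ |
| Unlimited (here) | i.i.d., finite variance | $\sim\sqrt{2T}\,\mathbb E(\sum_vp_v\xi_v^2)^{1/2}$ |

## 2 Problem Setting

The items are $1,2,\dots$, and the list has length $L\in\mathbb N\cup\{\infty\}$. In round $t$, the learner chooses distinct items $a_1(t),a_2(t),\dots$ for the slots. The user browses to a finite depth $1\le V(t)\le L$, which *exposes* the first $V(t)$ items. The learner sees $V(t)$ and the clicks on these items.

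The unknown click rates $\theta_i$ are i.i.d. Each item has a *tape* of conditionally independent Bernoulli$(\theta_i)$ outcomes, and its $s$th exposure reads the $s$th entry. The *gap* $X_i=1-\theta_i$ has distribution function $G$, mean $\bar x$, and a density $g$ with
$$g(z)\sim a\beta z^{\beta-1}\quad(z\downarrow0),\qquad a,\beta>0. \tag{1}$$
Hence $c_1z^\beta\le G(z)\le c_2z^\beta$ on $[0,1]$ for some $c_1,c_2>0$.

The depths are independent of the click rates, the tapes and the learner's randomization. They are either a fixed sequence $\boldsymbol v=(v_1,\dots,v_T)$, or i.i.d. copies of a variable $V$ with $\mathbb EV<\infty$ and $P_j=\mathbb P(V\ge j)$. Write $\|\boldsymbol v\|_q=(\sum_{t\le T}v_t^q)^{1/q}$ and $\boldsymbol V=(V(1),\dots,V(T))$.

Infinitely many items have click rates arbitrarily close to one. The regret of a learner $A$ against the supremum over fixed rankings is therefore
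$$\mathrm{Reg}_A(T)=\sum_{t=1}^T\sum_{j=1}^{V(t)}X_{a_j(t)}.$$
Expectations include the prior, so $\mathbb E\,\mathrm{Reg}_A(T)$ is the expected number of exposures without a click. For i.i.d. depths, $R^*(T)$ denotes its infimum over learners that know $T$, $G$ and the law of $V$.

Define
$$q=1+\frac1\beta,\qquad C_*=\Big(\frac{\beta+1}{a}\Big)^{1/(\beta+1)},\qquad B=C_*T^{1/q},\qquad \varepsilon=\frac BT .$$
Then $a\varepsilon^\beta=(\beta+1)/B$.

Let $\xi_v$ be the sum of the first $v$ terms of an i.i.d. sequence of unit exponentials. For a positive integer variable $W$, independent of this sequence, define
$$\Psi(W)=\mathbb E\Big[\Big(\sum_v\mathbb P(W=v)\,\xi_v^q\Big)^{1/q}\Big].$$
It satisfies
$$(\mathbb EW^q)^{1/q}\le\Psi(W)\le(\mathbb E\xi_W^q)^{1/q}\le\big(\Gamma(q+1)\,\mathbb EW^q\big)^{1/q}. \tag{2}$$
The first inequality uses convexity of norms and $\mathbb E\xi_v=v$. The second is Jensen's inequality, and the third is Minkowski's inequality applied to $\xi_v$.

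## 3 Proposed Methods

Let $n_i$ be the current number of exposures of item $i$. Let $\hat\theta_i$ be its empirical click rate, with $\hat\theta_i=1$ if $n_i=0$.

### 3.1 Observable-Depth Greedy

OD-Greedy sorts a pool of items by empirical click rate. The size of the pool is the $\ell_q$ norm of the depths seen so far.

**Algorithm 1: OD-Greedy.** Input: $q$. For $t=1,2,\dots$:

1. Set $N_t=\lceil(\sum_{s<t}V(s)^q)^{1/q}\rceil$.
2. List items $1,\dots,N_t$ by decreasing $\hat\theta_i$, followed by $N_t+1,N_t+2,\dots$. Present the first $L$.
3. Observe $V(t)$ and update the exposed items.

### 3.2 Observable-Depth Search

OD-Search tests items in slot 1, which is always exposed, until it has a good enough list for the first $J\le L$ slots, where $J$ is finite. It plans for a *design depth* $W$ with values in $\{1,\dots,J\}$. If the depth law is known, we take $W=V\wedge J$. Put
$$\eta=\frac{J}{T^{1/q}\Psi(W)},\qquad M=\frac{\eta^{1/(2\beta)}}{\varepsilon}.$$
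Both $J$ and $W$ may depend on $T$. We call them *admissible* if $\eta\to0$. Since $\varepsilon^\beta\asymp T^{-1/q}$, admissibility gives
$$M\varepsilon\to0,\qquad J/M^\beta=o(\Psi(W)). \tag{3}$$

A *state* is a vector $x$ with $0\le x_1\le\dots\le x_J\le M$. It represents the $J$ smallest gaps found, in units of $\varepsilon$. The initial state is $x^0=(M,\dots,M)$. The state $x\oplus y$ is obtained by inserting $y$ and deleting the largest entry. Define
$$S(x)=\sum_{j\le J}\mathbb P(W\ge j)\,x_j,\qquad r(x)=\sum_{v\le J}\mathbb P(W=v)\,x_v^{\beta+1}.$$
Here $S(x)$ is the normalized cost of keeping the list. Lemma 1 will show that $r(x)$ is the rate at which further search reduces this cost.

For $\alpha\in(0,1/2)$, let $m=\lceil\alpha^{-3}\rceil$ and choose an integer $n_0$, independent of $T$, with $m\,\mathbb E\theta_1^{n_0}\le\alpha$. The following subprocedure gives a fresh item a *score* $Y$.

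**Screen.**

1. Show the item in slot 1 up to $n_0$ times. At the first non-click, stop and return $Y=\infty$.
2. Show it until $m$ non-clicks or $\lceil m/(\alpha\varepsilon)\rceil$ further exposures have occurred. Let $D$ be the number of exposures in this step.
3. Return $Y=(m/(\varepsilon D)-\alpha)_+$.

**Algorithm 2: OD-Search.** Input: $T,G,\alpha,J$ and the law of $W$.

1. Set $x\leftarrow x^0$.
2. While $r(x)>1$ or $x_J=M$, screen the next odd-numbered item and set $x\leftarrow x\oplus Y$.
3. In the remaining rounds, fill slots $1,\dots,J$ with the $J$ lowest-scoring items in increasing order of score. Break ties by item number.

Throughout, one copy of OD-Greedy fills the other slots with even-numbered items. The depth reported to it is $V(t)-1$ during step 2 and $(V(t)-J)_+$ during step 3.

## 4 Regret Analysis

The constants $c_G,C_G>0$ depend only on the prior.

### 4.1 Regret Lower Bounds

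**Theorem 1.** *For every $T$, every depth sequence $\boldsymbol v$ and every learner $A$, even one that knows $\boldsymbol v$,*
$$\mathbb E\,\mathrm{Reg}_A(T)\ge c_G\|\boldsymbol v\|_q.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let the depths be i.i.d., and let $J$ and $W=V\wedge J$ be admissible. Then*
$$R^*(T)\ge(1-o(1))\,C_*\Psi(V\wedge J)\,T^{1/q}.$$

*Proof.* See Appendix B. ∎

### 4.2 Finite-Time Upper Bound for OD-Greedy

**Theorem 3.** *For every $T$ and every depth sequence $\boldsymbol v$, with zero depths allowed,*
$$\mathbb E\,\mathrm{Reg}_{\text{OD-Greedy}}(T)\le C_G\|\boldsymbol v\|_q.$$

*Proof.* See Appendix C. ∎

*Remark 1.* If $\beta>1$, this norm law does not require click rates near one. Let the prior have upper endpoint $\theta^*<1$, define the gaps as $X_i=\theta^*-\theta_i$, and assume (1). Theorem 1 holds with the same proof. Theorem 3 holds if the pool is sorted by $\hat\theta_i+\sqrt{\log(2n_i)/n_i}$, with unexposed items first. Appendix C gives the two changes needed.

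### 4.3 Asymptotic Upper Bound for OD-Search

**Theorem 4.** *Let the depths be i.i.d. Let $J$ and $W$ be admissible, with $\Psi(W)=T^{o(1)}$ and $\mathbb P(W\ge j)\ge P_j$ for $j\le J$. For fixed $\alpha$,*
$$\mathbb E\,\mathrm{Reg}_{\text{OD-Search}}(T)\le\Big(\frac{1+2\alpha}{(1-\alpha)^{\beta+1}}+o(1)\Big)C_*\Psi(W)\,T^{1/q}+C_G\,\mathbb E\|(\boldsymbol V-J)_+\|_q .$$

*Proof.* See Appendix D. ∎

Together, the four bounds give the main result. Let $h(b)=\mathbb E(V\wedge b)^q$.

**Theorem 5 (Optimal regret).** *For i.i.d. depths,*
$$c_G\,\mathbb E\|\boldsymbol V\|_q\le R^*(T)\le C_G\,\mathbb E\|\boldsymbol V\|_q .$$
*Moreover:*

1. *If $\mathbb EV^q<\infty$, then*
$$R^*(T)\sim C_*\Psi(V)\,T^{1/q}.$$
*This constant is attained, as $\alpha\downarrow0$, by learners that do not know the law of $V$.*
2. *If $h$ is unbounded and slowly varying, then $R^*(T)\sim C_*b_T$, where $b_T\ge1$ solves $b^q=Th(b)$. In particular, $P_j\sim cj^{-q}$ gives*
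$$R^*(T)\sim C_*(cT\log T)^{1/q}.$$
3. *If $P_j\asymp j^{-\gamma}$ with $1<\gamma<q$, then $R^*(T)\asymp T^{1/\gamma}$.*

*Finally, $R^*(T)=O(T^{1/q})$ if and only if $\mathbb EV^q<\infty$.*

*Proof.* See Appendix E. ∎

## 5 Examples

Take the uniform prior, so that $q=2$ and $C_*=\sqrt2$. Inequality (2) becomes
$$\sqrt{\mathbb EV^2}\le\Psi(V)\le\sqrt{\mathbb E[V(V+1)]}.$$

**Constant depth.** If $V\equiv L$, then $R^*(T)\sim L\sqrt{2T}$.

**Two slots.** Let $P_2=p\in(0,1)$. The ratio $\xi_1/\xi_2$ is uniform and independent of $\xi_2$, so
$$\Psi(V)=2\int_0^1\sqrt{(1-p)u^2+p}\,du=1+\frac{p}{\sqrt{1-p}}\log\frac{1+\sqrt{1-p}}{\sqrt p}.$$

**A short carousel.** The shallow profile $(1,0.55,0.30,0.15,0.08)$ of [1] has mean depth $2.08$, while $2.43\le\Psi(V)\le2.83$.

**A long carousel.** Let $P_j=j^{-2}$ for $j\le L$. The mean depth stays below $\pi^2/6$, but $\Psi(V)\sim\sqrt{2\log L}$ as $L\to\infty$. Adding up the one-slot costs $\sqrt{2TP_j}$ would instead give the factor $\sum_j\sqrt{P_j}\sim\log L$. Thus neither the total number of exposures nor a slot-by-slot calculation gives the right dependence on $L$.

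## 6 Conclusion

With an unlimited catalogue, the cost of learning is governed by the $\ell_q$ norm of the browsing depths. The learner can track this norm from its observations and use it as the number of items to try. The exact constant comes from a Poisson search problem whose state is the whole list.

OD-Search uses the horizon and the prior. For tails $j^{-\gamma}$ with $1<\gamma<q$, we have determined only the order of the regret. Its constant remains open, as does the case in which the ranking influences the depth.

## A Proof of Theorem 1

Write $R=\mathbb E\,\mathrm{Reg}_A(T)$, and let $K_T$ be the number of distinct exposed items. Let $\omega_i$ denote all randomness other than the gap and tape of item $i$. Whether $i$ is ever exposed is determined by $\omega_i$. Counting only first exposures therefore gives, in either depth model,
$$R\ge\bar x\,\mathbb EK_T. \tag{4}$$

Let $N=\lfloor2R/\bar x\rfloor$. Markov's inequality gives $\mathbb P(K_T\le N)\ge1/2$. Since $K_T\ge\max_tv_t$ always, it follows that $N\ge\max_tv_t$.

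List the items in order of first exposure, breaking ties by slot, and append the unexposed items. Each entry is chosen without information about its gap or those of later entries, so the listed gaps are i.i.d. Let $X_{(j)}$ be the $j$th smallest of the first $N$.

For $j\le N$, put $z_j=(j/(4c_2N))^{1/\beta}$. Markov's inequality gives
$$\mathbb P(X_{(j)}\le z_j)\le NG(z_j)/j\le1/4.$$
Hence $\mathbb P(K_T\le N,\ X_{(j)}>z_j)\ge1/4$. On $\{K_T\le N\}$, round $t$ costs at least $\sum_{j\le v_t}X_{(j)}$. Using $\sum_{j\le v}j^{1/\beta}\ge v^q/q$, we get
$$R\ge\frac14\sum_t\sum_{j\le v_t}z_j\ge\frac1{4q}\Big(\frac{\bar x}{8c_2R}\Big)^{1/\beta}\|\boldsymbol v\|_q^q .$$
Multiply by $R^{1/\beta}$ and take $q$th roots. ∎

## B Proof of Theorem 2

Let $\nu(dy)=\beta(\beta+1)y^{\beta-1}dy$, so that $\nu([0,y])=(\beta+1)y^\beta$. For a bounded function $f$ on states, define
$$\mathcal Lf(x)=\int_0^M\big[f(x)-f(x\oplus y)\big]\,\nu(dy).$$

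**Lemma 1.** *For any $J$, $W$ and $M$, we have $\mathcal LS=r$, and there is a function $U$ on states such that:*

- *(a) $0\le U\le S$, and $U(x)=S(x)$ if $r(x)\le1$;*
- *(b) $y\mapsto U(x)-U(x\oplus y)$ is nonnegative, nonincreasing, and zero for $y\ge M$;*
- *(c) $\mathcal LU=\min(1,r)$;*
- *(d) $\Psi(W)-J/M^\beta\le U(x^0)\le\Psi(W)$.*

*Proof.* Inserting $y$ lowers $x_1+\dots+x_v$ by $(x_v-y)_+$. The $\nu$-integral of this amount is $x_v^{\beta+1}$. Averaging over the law of $W$ gives $\mathcal LS=r$.

Insert into the state the points of a Poisson process with intensity $ds\,\nu(dy)$, where $s$ is time. The resulting Markov process has bounded generator $-\mathcal L$. Its semigroup $Q_s$ therefore satisfies
$$f-Q_tf=\int_0^tQ_s\mathcal Lf\,ds=\mathcal L\int_0^tQ_sf\,ds. \tag{5}$$
The state tends to zero almost surely, so $Q_tS\to0$ and $S=\int_0^\infty Q_sr\,ds$. Put $\bar r=\min(1,r)$ and
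$$U=\int_0^\infty Q_s\bar r\,ds.$$

Then $0\le U\le S$. Insertions cannot increase $r$, so $U(x)=S(x)$ when $r(x)\le1$. This proves (a).

Insertions preserve the coordinatewise order of states, so $U$ is nondecreasing in the state. Also, $x\oplus y$ is nondecreasing in $y$ and equals $x$ for $y\ge M$. This proves (b).

For (c), take $f=\bar r$ in (5) and let $t\to\infty$, using bounded convergence.

For (d), the ordered values that have arrived by time $s$ have the joint law of $(\xi_v/((\beta+1)s))^{1/\beta}$, $v\ge1$. Thus
$$U(x^0)=\mathbb E\int_0^\infty\min\Big\{1,\ \sum_v\mathbb P(W=v)\min\Big(M^\beta,\frac{\xi_v}{(\beta+1)s}\Big)^q\Big\}\,ds .$$
Let $\Xi=(\sum_v\mathbb P(W=v)\xi_v^q)^{1/q}$. Without the cap $M^\beta$, the integral equals
$$\int_0^\infty\min\Big\{1,\Big(\frac{\Xi}{(\beta+1)s}\Big)^q\Big\}ds=\frac{\Xi}{\beta+1}\cdot\frac q{q-1}=\Xi .$$
The cap lowers the integrand by at most one, and only for $s<\xi_J/((\beta+1)M^\beta)$. Since $\mathbb E\Xi=\Psi(W)$ and $\mathbb E\xi_J=J$, (d) follows. ∎

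Now take $W=V\wedge J$. Fix an integer $n$ and a learner with expected regret $R$. An item *qualifies* when it receives its $n$th exposure. Start from $x^0$ and insert $X_i/\varepsilon$ whenever an item $i$ qualifies, in slot order within a round. Let $x(t)$ be the state after round $t$.

Let $\chi_i$ indicate that item $i$ would qualify by round $T$ if the first $n$ entries of its tape were clicks. It is a function of $\omega_i$. Put $F=\sum_i\mathbb E\chi_i$.

**Lemma 2.** *With $\kappa_n=1-\mathbb E\theta_1^n$,*
$$R\ge\kappa_nF+B\,\mathbb ES(x(T))-nM\varepsilon\,\mathbb EK_T .$$

*Proof.* Split the regret into the cost of each item's first $n$ exposures and the cost of all later exposures.

Whether the $s$th exposure of $i$ occurs depends only on $\omega_i$ and the first $s-1$ tape entries. The expected cost of the first $n$ exposures is thus the expected number of non-clicks among them. Suppose $\chi_i=1$ and the first non-click on the tape is entry $s\le n$. The run agrees with the all-click run until that entry is read, so it is read. The first part therefore has expectation at least $\kappa_nF$.

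For the second part, consider slots $j\le V(t)\wedge J$ in round $t$. Give each previously qualified item the value $X_i/\varepsilon$ and each other item the value $M$. The items are distinct, so these values sum to at least $\sum_{j\le V(t)\wedge J}x_j(t-1)$. Because $V(t)$ is independent of $x(t-1)$, this lower bound has expectation $\mathbb ES(x(t-1))\ge\mathbb ES(x(T))$.

Multiply by $\varepsilon$ and sum over $t$. Unqualified items receive the value $M$ at most $nK_T$ times in total, which gives the claim. ∎

**Lemma 3.** *Uniformly over learners,*
$$B\big(U(x^0)-\mathbb ES(x(T))\big)\le(1+o(1))\big(F+2^nM\varepsilon\,\mathbb EK_T\big).$$

*Proof.* Let $\delta_i$ be the decrease in $U$ when $i$ qualifies, with $\delta_i=0$ if it does not qualify. Given $\omega_i$, the first $n$ tape entries $w$ determine whether $i$ qualifies and the state $x^w$ just before it does.

By Lemma 1(b), only gaps $X_i=\varepsilon y$ with $y\le M$ contribute to $\delta_i$. On this range, (1) and (3) give
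$$g(\varepsilon y)\,\varepsilon\,dy\le(1+o(1))B^{-1}\nu(dy).$$
Given such a gap, the all-click word has probability at most one, and every other word has probability at most $M\varepsilon$. For each word that leads to qualification, Lemma 1(c) gives
$$\int_0^M\big[U(x^w)-U(x^w\oplus y)\big]\nu(dy)\le1 .$$
Summing over words yields
$$\mathbb E[\delta_i\mid\omega_i]\le(1+o(1))B^{-1}\big(\chi_i+2^nM\varepsilon\,\mathbf 1\{i\text{ is exposed}\}\big).$$
Finally, $\sum_i\delta_i=U(x^0)-U(x(T))\ge U(x^0)-S(x(T))$. ∎

*Proof of Theorem 2.* By (3) and (4), $M\varepsilon\,\mathbb EK_T=o(R)$ uniformly over learners. Lemmas 2 and 3 then give
$$BU(x^0)\le(1+o(1))R/\kappa_n .$$
Lemma 1(d) and (3) give $U(x^0)=(1-o(1))\Psi(V\wedge J)$. Let $T\to\infty$ and then $n\to\infty$, so that $\kappa_n\to1$. ∎

## C Proof of Theorem 3

In this appendix, $C$ is a constant that depends only on $G$ and may change between occurrences. Let $f_{i,s}$ be the fraction of non-clicks among the first $s$ entries of tape $i$, with $f_{i,0}=0$. Put $Z_i=\sup_sf_{i,s}$.

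**Lemma 4.** *The $j$th smallest value $Z_{j:N}$ among $Z_1,\dots,Z_N$ satisfies $\mathbb EZ_{j:N}\le C(j/N)^{1/\beta}$.*

*Proof.* Given $X_i$, the averages $(f_{i,s})_{s\ge1}$ form a nonnegative reverse martingale with mean $X_i$. Doob's inequality gives $\mathbb P(Z_i>2X_i\mid X_i)\le1/2$. Hence, for some $c>0$,
$$\mathbb P(Z_i\le z)\ge G(z/2)/2\ge cz^\beta\qquad(0\le z\le1).$$
Since $Z_i\le1$, the i.i.d. variables $Z_i$ are stochastically dominated by $(u_i/c)^{1/\beta}$, with $u_i$ i.i.d. uniform on $[0,1]$. For $k=\lceil1/\beta\rceil$,
$$\mathbb Eu_{j:N}^k=\prod_{l=0}^{k-1}\frac{j+l}{N+1+l}\le k!\,(j/N)^k .$$
Jensen's inequality completes the proof. ∎

*Proof of Theorem 3.* The pool sizes $N_t$ are deterministic. Call an exposure of a pool item $i$ *optimistic* if its current non-click fraction is below $X_i/2$. Each value of $s$ precedes at most one exposure of $i$. Given $X_i=z$, the Chernoff bound shows that the expected cost of its optimistic exposures is at most
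$$z\sum_{s\ge0}e^{-sz/8}\le9.$$
All optimistic exposures therefore cost at most $9N_T\le18\|\boldsymbol v\|_q$ in expectation.

The item in slot $j\le N_t$ has the $j$th smallest current non-click fraction in the pool. This fraction is at most $Z_{j:N_t}$. A non-optimistic exposure in that slot thus costs at most $2Z_{j:N_t}$. An exposure in a slot $j>N_t$ costs at most one.

Put $A_t=(\sum_{s\le t}v_s^q)^{1/q}$. Since $A_t\le A_{t-1}+v_t$, we have $\max(v_t,N_t)\ge A_t/2$. By Lemma 4, the remaining expected cost of a round with $v_t\ge1$ is at most
$$Cv_t\Big(\frac{v_t}{\max(v_t,N_t)}\Big)^{1/\beta}\le C\,\frac{A_t^q-A_{t-1}^q}{A_t^{q-1}}\le Cq\,(A_t-A_{t-1}).$$
These bounds sum to $Cq\|\boldsymbol v\|_q$. ∎

*Proof of Remark 1.* Redefine $f_{i,s}$ as $\theta^*$ minus the stated index after $s$ exposures, with $f_{i,0}=-\infty$, and let $Z_i=(\sup_sf_{i,s})_+$. First, Hoeffding's inequality gives
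$$\mathbb P(Z_i>X_i\mid X_i)\le\sum_{s\ge1}(2s)^{-2}<1/2,$$
so Lemma 4 still holds.

Second, given $X_i=z$, the bonus is at most $z/4$ once $s\ge Cz^{-2}\log(e/z)$. For such $s$, the event $f_{i,s}<z/2$ has probability at most $e^{-sz^2/8}$. The optimistic exposures of the item thus cost at most $Cz^{-1}\log(e/z)$ in expectation. This is $G$-integrable when $\beta>1$. The rest of the proof is unchanged. ∎

## D Proof of Theorem 4

Here $\alpha$ is fixed, and implicit constants may depend on it.

**Lemma 5.** *Applied to a fresh item with gap $X$, Screen has the following properties.*

- *(a) Its expected cost is at most $1+\alpha$.*
- *(b) Its expected duration is $O\big((\varepsilon^{1/2}+\varepsilon^{\beta/2})/\varepsilon\big)$.*
- *(c) $\mathbb P(Y<y)\ge\lambda\,\nu([0,y])$ for all $y\in[0,M]$, where $\lambda=(1-o(1))(1-\alpha)^{\beta+1}/B$.*
- *(d) Uniformly over observations with $Y<M$,*
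$$\mathbb E[X\mid\text{observations}]\le(1+o(1))(1+\beta/m)\,\varepsilon(Y+\alpha).$$

*Proof.* (a) Step 1 produces at most one non-click. Step 2 produces at most $m$, and is reached with probability $\mathbb E\theta_1^{n_0}\le\alpha/m$.

(b) Let $D'$ be the number of tape entries after the first $n_0$ needed to obtain $m$ non-clicks. Given $X=z$, it has mean $m/z$ and variance at most $m/z^2$. Splitting at $X=\sqrt\varepsilon$ bounds the expected duration by
$$n_0+m/\sqrt\varepsilon+\lceil m/(\alpha\varepsilon)\rceil\,G(\sqrt\varepsilon).$$

(c) If step 1 is passed, then $Y=(m/(\varepsilon D')-\alpha)_+$, because both sides vanish when the cap in step 2 is reached. For $y>0$, we therefore have $Y<y$ whenever step 1 is passed, $X\le(1-\alpha)\varepsilon y$, and $D'>(1-\alpha)m/X$.

Given $X$, the last event is independent of step 1. By Chebyshev's inequality, it has probability at least $1-1/(m\alpha^2)\ge1-\alpha$. Hence
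$$\mathbb P(Y<y)\ge(1-M\varepsilon)^{n_0}(1-\alpha)\,G\big((1-\alpha)\varepsilon y\big).$$
Now use (1), (3) and $a\varepsilon^\beta=(\beta+1)/B$.

(d) For fixed $k\ge0$,
$$\int_0^1z^k(1-z)^sg(z)\,dz\sim a\beta\,\Gamma(k+\beta)\,s^{-k-\beta}\qquad(s\to\infty).$$
Indeed, the part away from zero is exponentially small, and (1) compares the rest with a Beta integral. The posterior mean after $k$ non-clicks and $s$ clicks is therefore $(1+o(1))(k+\beta)/s$, uniformly for $k\le m$.

If $Y<M$, then $D>m/((M+\alpha)\varepsilon)\to\infty$ and $s\ge D-m$. The posterior mean is thus at most $(1+o(1))(m+\beta)/D$. Finally, $m/D\le\varepsilon(Y+\alpha)$. ∎

For the analysis, let the search finish even if it runs past round $T$. Let $\tau$ be the number of screened items, and let $x^k$ be the state after $k$ of them. The search is independent of the depths.

**Lemma 6.** $\lambda\,\mathbb E\tau+\mathbb ES(x^\tau)\le(1+o(1))\Psi(W)$.

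*Proof.* Let $\tau_1$ be the first $k$ with $r(x^k)\le1$, and let $\tau_2$ be the first $k$ with $x^k_J<M$. Both conditions persist once they hold, so $\tau=\max(\tau_1,\tau_2)$.

Suppose $r(x)>1$, and put $\phi(y)=U(x)-U(x\oplus y)$. By Lemma 1(b), each nonempty set $\{\phi>z\}$ with $z>0$ is an interval in $[0,M]$ starting at zero. Apply Lemma 5(c) to these intervals and integrate over $z$. With Lemma 1(c), this gives
$$\mathbb E\phi(Y)\ge\lambda\,\mathcal LU(x)=\lambda .$$
Thus $U(x^k)+\lambda k$, stopped at $\tau_1$, is a nonnegative supermartingale. Optional stopping and Lemma 1(a, d) yield
$$\lambda\,\mathbb E\tau_1+\mathbb ES(x^{\tau_1})\le\Psi(W).$$

Also, $\mathbb E\tau_2=J/\mathbb P(Y<M)$, so Lemma 5(c) and (3) give $\lambda\,\mathbb E\tau_2\le J/M^\beta=o(\Psi(W))$. The lemma follows from $\tau\le\tau_1+\tau_2$ and $S(x^\tau)\le S(x^{\tau_1})$. ∎

*Proof of Theorem 4.* The regret has three parts.

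*Screening.* By Wald's identity and Lemma 5(a), its expected cost is at most $(1+\alpha)\mathbb E\tau$.

*The selected items.* Charge them for all $T$ rounds. Their scores are below $M$, and their selection depends only on the screening observations. Given those observations, each gap has the posterior considered in Lemma 5(d). Since $P_j\le\mathbb P(W\ge j)$, their expected cost is at most
$$(1+o(1))(1+\beta/m)\,B\big(\mathbb ES(x^\tau)+\alpha\,\mathbb EW\big).$$
We have $1+\beta/m\le(1-\alpha)^{-\beta-1}$, and $\mathbb EW\le\Psi(W)$ by (2). By Lemma 6, the first two parts total at most
$$\Big(\frac{1+2\alpha}{(1-\alpha)^{\beta+1}}+o(1)\Big)B\,\Psi(W).$$

*The other slots.* Let $H$ be the number of search rounds. Wald's identity, Lemma 5(b) and Lemma 6 give
$$\mathbb EH=O\big(T\,\Psi(W)(\varepsilon^{1/2}+\varepsilon^{\beta/2})\big)=o(T),$$
because $\Psi(W)=T^{o(1)}$. The depth reported to OD-Greedy in round $t$ is at most
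$$(V(t)\wedge J)\mathbf 1\{t\le H\}+(V(t)-J)_+ .$$
The reported sequence is independent of the even-numbered items, so Theorem 3 applies conditionally on it. By the triangle and Jensen inequalities, the expected cost is at most
$$C_G\big(\mathbb EH\cdot\mathbb E(V\wedge J)^q\big)^{1/q}+C_G\,\mathbb E\|(\boldsymbol V-J)_+\|_q .$$
Since $\mathbb E(V\wedge J)^q\le\mathbb EW^q\le\Psi(W)^q$, the first term is $o(B\Psi(W))$. Adding the three parts proves the theorem. ∎

## E Proof of Theorem 5

The two-sided bound follows from Theorems 1 and 3 by conditioning on $\boldsymbol V$.

**Part 1.** Take $J=\min(L,\lceil\log T\rceil)$ and $W=V\wedge J$. These are admissible. By monotone convergence and (2), $\Psi(W)\to\Psi(V)<\infty$. Also,
$$\mathbb E\|(\boldsymbol V-J)_+\|_q\le\big(T\,\mathbb E(V-J)_+^q\big)^{1/q}=o(T^{1/q}).$$
Theorems 2 and 4, with $\alpha\downarrow0$, give the asymptotic formula.

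If the depth law is unknown, first run OD-Greedy for $\lceil\sqrt T\rceil$ rounds. By Theorem 3, this costs $O(T^{1/(2q)})$. Let $\hat P_j$ be the fraction of these rounds with depth at least $j$. Then run OD-Search on unused items with
$$\mathbb P(W\ge j)=\min(1,\hat P_j+T^{-1/8}),\qquad j\le J.$$
By Hoeffding's inequality, outside an event of probability at most $2Je^{-2T^{1/4}}$,
$$P_j\le\mathbb P(W\ge j)\le P_j+2T^{-1/8}\qquad\text{for all }j\le J.$$
The exceptional event adds $o(1)$ to the regret, since the later rounds cost at most $T\,\mathbb EV$ in conditional expectation.

With $\xi_0=0$, summation by parts gives
$$\sum_v\mathbb P(W=v)\xi_v^q=\sum_{j\le J}\mathbb P(W\ge j)(\xi_j^q-\xi_{j-1}^q).$$
Outside the exceptional event, it follows that
$$\Psi(W)\le\Psi(V)+(2T^{-1/8})^{1/q}J=\Psi(V)+o(1).$$
Theorem 4 holds for every sequence of such designs, and hence uniformly over them. Applying it conditionally on the initial rounds proves the claim.

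**Part 2.** The function $h(b)/b^q=\mathbb E\min(V/b,1)^q$ is continuous, equals one at $b=1$, and tends to zero. Hence $b=b_T$ exists. Slow variation gives $b=T^{1/q+o(1)}$ and $h(b)=T^{o(1)}$. It also lets us choose integers $J=o(b)$ with $h(J)\sim h(b)$.

Since $\mathbb E\xi_v^q=\Gamma(v+q)/\Gamma(v)\sim v^q$ and $h(J)\to\infty$, we have $\mathbb E\xi_{V\wedge J}^q\sim h(J)$. By (2),
$$T^{1/q}\Psi(V\wedge J)\sim(Th(J))^{1/q}\sim b.$$
Thus $J$ and $W=V\wedge J$ satisfy the hypotheses of Theorems 2 and 4.

It remains to show that the last term in Theorem 4 is $o(b)$. Write
$$(V-J)_+=(V\wedge b-V\wedge J)+(V-b)_+ .$$
Use $(y-z)^q\le y^q-z^q$ for $y\ge z\ge0$ on the first summand, and $\|\cdot\|_q\le\|\cdot\|_1$ on the second. This gives
$$\mathbb E\|(\boldsymbol V-J)_+\|_q\le\big(T(h(b)-h(J))\big)^{1/q}+T\,\mathbb E(V-b)_+ .$$
The first term is $o(b)$. For the second, let $\delta=\sup_{z\ge b}(h(2z)/h(z)-1)$, which tends to zero. Since
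$$h(2z)-h(z)\ge z^{q-1}\int_z^{2z}\mathbb P(V>y)\,dy,$$
we obtain
$$T\,\mathbb E(V-b)_+\le T\sum_{k\ge0}(2^kb)^{1-q}\,\delta(1+\delta)^kh(b)=O(\delta b)=o(b).$$
Letting $\alpha\downarrow0$ gives $R^*(T)\sim C_*b_T$. If $P_j\sim cj^{-q}$, then $h(b)\sim qc\log b$, and so $b_T^q\sim cT\log T$.

**Part 3.** Take $b=T^{1/\gamma}$. Then $h(b)=O(b^{q-\gamma})$ and $\mathbb E(V-b)_+=O(b^{1-\gamma})$, so
$$\mathbb E\|\boldsymbol V\|_q\le(Th(b))^{1/q}+T\,\mathbb E(V-b)_+=O(b).$$
Conversely, $\mathbb P(V\ge b)\asymp1/T$. Thus $\max_tV(t)\ge b$ with probability bounded away from zero, and $\mathbb E\|\boldsymbol V\|_q\asymp b$.

**The final claim.** Sufficiency is Part 1. For necessity, Theorem 2 with fixed $J$, together with (2), gives
$$\liminf_{T\to\infty}R^*(T)/T^{1/q}\ge C_*h(J)^{1/q}.$$
If $\mathbb EV^q=\infty$, the right side is unbounded in $J$. ∎
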